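# Sharp relaxation times for blocked Gibbs sampling of hierarchical random measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditional algorithms for hierarchical nonparametric mixtures retain $H$ atoms and update the weights at each node of the hierarchy given the others. A larger $H$ improves the approximation of the prior. We determine what it does to the Markov chain. Consider a finite tree with a Pitman–Yor process at the root and normalized generalized gamma processes elsewhere, with fixed data, fixed hyperparameters and exact block updates. The relaxation time is then decided by the position of the Dirichlet processes in the tree. It is bounded in $H$ if there are none, and of order $H$ if they occur only at leaves. It is of order $H^2$ if the root is Dirichlet and no intermediate node is. It is infinite for every $H\ge2$ if an intermediate node is Dirichlet. The lower bounds hold for every valid implementation of the root update. For two-level models without Dirichlet nodes, we also construct a sampler with bounded relaxation time that needs neither a Metropolis step nor stable densities.

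**Keywords:** Bayesian nonparametrics; Gibbs sampler; Hardy's inequality; Hierarchical Dirichlet process; Normalized random measures; Spectral gap.

## 1 Introduction

Suppose that observations come from $d$ related groups and are described by $d$ mixtures with common components and different weights. A hierarchical prior links the weights through a discrete random probability measure $\tilde p_0$. This acts as the base measure of the $d$ mixing measures, either directly or through intermediate levels. The best known case is the hierarchical Dirichlet process (HDP) of Teh et al. (2006). Camerlenghi et al. (2019) develop the theory for hierarchies of normalized random measures with independent increments (NRMIs).

Lijoi et al. (2020) brought the blocked Gibbs sampler of Ishwaran and James (2001) to this class. They take $\tilde p_0$ to be a Pitman–Yor (PY) process, keep $H$ of its atoms, and update in turn the allocations, the group weights, the top-level weights and the atoms. Their error bound tells how large $H$ must be for the truncated prior to be accurate. Whether the chain still mixes for large $H$ was assessed only by simulation.

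There is reason for concern. The sampler uses a centred parametrization, and centred samplers typically degenerate when the latent variable becomes infinite dimensional (Roberts and Stramer, 2001; Papaspiliopoulos et al., 2007; Agapiou et al., 2014). Here both the latent variable and its parameter grow with $H$.

We settle the dependence on $H$ for generalized gamma hierarchies of any finite depth, a class that contains every model implemented by Lijoi et al. (2020). For fixed data and exact block updates, Theorem 1 gives the following orders.

| Dirichlet nodes | Relaxation time |
|---|---|
| none | $1$ |
| at one or more leaves, and nowhere else | $H$ |
| at the root, and at no intermediate node | $H^2$ |
| at an intermediate node | $\infty$ |

Thus degeneracy is caused by the Dirichlet process, not by dimension. Without Dirichlet nodes even the untruncated sampler converges geometrically in $L^2$. For a three-level HDP it fails to do so already with two atoms.

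The constants in Theorem 1 depend on the data and may be exponentially large in the sample size. Theorem 2 gives lower bounds with data-free constants for two-level models with Dirichlet groups. Our upper bounds do not cover the random walk Metropolis step that Lijoi et al. (2020) use at the root. For two-level models without Dirichlet nodes, Theorem 3 replaces that step by explicit draws and proves that the relaxation time stays bounded. This also removes their requirement that the density of the group weights be known in closed form.

Other samplers for hierarchical processes are due to Fox et al. (2011), Amini et al. (2019), Das et al. (2023) and Catalano and Del Sole (2025). Franzolini and Gaffi (2026) bound the cost of one iteration of Dirichlet process slice samplers. Convergence theory for hierarchical Gibbs samplers covers Gaussian multilevel models (Zanella and Roberts, 2021), many groups sharing a hyperparameter of fixed dimension (Ascolani and Zanella, 2024), and the effect of heavy tails (Papaspiliopoulos and Roberts, 2008). We know of no earlier result on the rate of convergence of conditional samplers for hierarchical random measures as $H$ grows.

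Section 2 defines the models and the sampler. Section 3 contains the classification, and Section 4 the new algorithm. All proofs are in the Appendix.

## 2 Preliminaries and background

### 2.1 Generalized gamma hierarchies

Fix $H\in\{2,3,\dots,\infty\}$, and write $|\boldsymbol\zeta|=\sum_h\zeta_h$.

**Definition 1.** *Let $\boldsymbol p=(p_h)_{h\le H}$ be a probability vector with positive entries. Normalized generalized gamma weights with base $\boldsymbol p$ and discount $\sigma\in[0,1)$ are given by $\boldsymbol\zeta/|\boldsymbol\zeta|$, where the $\zeta_h$ are independent and*

$$
\mathbb E\,e^{-z\zeta_h}=\begin{cases}(1+z)^{-cp_h}, & \sigma=0,\ c>0,\\ \exp[-p_h\{(\lambda+z)^\sigma-\lambda^\sigma\}], & 0<\sigma<1,\ \lambda\ge0.\end{cases}
$$

These are the weights of an NRMI with base $\boldsymbol p$ whose Lévy density is an exponential tilt of a multiple of $s^{-1-\sigma}$. For $\sigma>0$ the total mass parameter has been absorbed into $\lambda$ by rescaling. The case $\sigma=0$ is the Dirichlet distribution, $\lambda=0$ is the normalized stable law, and $\sigma=1/2$ with $\lambda>0$ is the normalized inverse Gaussian law.

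Let $\mathcal V$ be a finite tree with root $0$ and leaves $1,\dots,d$. The remaining nodes are called *intermediate*. A tree without intermediate nodes has *two levels*.

**Definition 2.** *Let $\sigma_0\in[0,1)$, $c_0>-\sigma_0$ and $b_h=c_0+h\sigma_0$. The root weights are*

$$
\pi_{0h}=V_h\prod_{j<h}(1-V_j),\qquad V_h\overset{\rm ind}{\sim}\mathrm{Beta}(1-\sigma_0,b_h)\quad(h<H),
$$

*with $V_H=1$ if $H<\infty$. Going down the tree, each node $v\ne0$ independently receives normalized generalized gamma weights $\boldsymbol\pi_v$ whose base is the weight vector of its parent. Each node has its own discount $\sigma_v$ and its own $c$ or $\lambda$. A node, the root included, is called Dirichlet if $\sigma_v=0$.*

### 2.2 The mixture model and its blocked Gibbs sampler

Leaf $l$ carries $n^{(l)}$ observations, and $n=\sum_l n^{(l)}$. The model is

$$
(Y_{li}\mid G,\boldsymbol\phi)\overset{\rm ind}{\sim}K(\cdot\,;\phi_{G_{li}}),\qquad (G_{li}\mid\boldsymbol\pi_l)\overset{\rm ind}{\sim}\mathrm{Categorical}(\boldsymbol\pi_l),\qquad \phi_h\overset{\rm iid}{\sim}P_0 .
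$$

We assume throughout that, for every $\phi$, every observation and every set $B$ of observations,

$$
K(Y_{li};\phi)>0,\qquad \int\prod_{(l,i)\in B}K(Y_{li};\phi)\,P_0(d\phi)<\infty. \tag{1}
$$

This holds for the Gaussian and latent class mixtures of Lijoi et al. (2020).

Let $\Pi$ be the posterior law of $(\boldsymbol\pi,G,\boldsymbol\phi)$, where $\boldsymbol\pi=(\boldsymbol\pi_v)_{v\in\mathcal V}$. One *sweep* of the blocked Gibbs sampler draws $G$, each $\boldsymbol\pi_v$ and $\boldsymbol\phi$ from their full conditionals, once each and in any fixed order. Let $P$ be the transition operator of a sweep.

**Definition 3.** *With norms taken in $L^2(\Pi)$, the relaxation time is*

$$
\tau_H=\inf\{t\ge1:\ \|P^tf\|\le\|f\|/2\ \text{ for every centred }f\}.
$$

This is the first lag at which any two functions of the stationary chain have correlation at most $1/2$. It is finite exactly when the chain converges geometrically in $L^2(\Pi)$.

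## 3 Relaxation time of the blocked Gibbs sampler

Set $r_H=\infty$ if some intermediate node is Dirichlet. Otherwise set

$$
r_H=\begin{cases}H^2 & \text{if the root is Dirichlet},\\ H & \text{if the root is not Dirichlet and some leaf is},\\ 1 & \text{if no node is Dirichlet}.\end{cases}
$$

**Theorem 1.** *Fix the tree, the hyperparameters, $K$, $P_0$ and the data, and assume (1). There is a constant $C$, not depending on $H$, such that*

$$
C^{-1}r_H\le\tau_H\le C\,r_H,\qquad 2\le H\le\infty .
$$

*The lower bound remains valid if the root update is replaced by any Markov kernel that preserves $\Pi$ and changes only $\boldsymbol\pi_0$.*

The last sentence covers any number of Metropolis steps with fixed tuning.

The following picture guides the proof. A child reveals each log-weight of its parent up to an error of order one. A Dirichlet child reveals the log-weights themselves. A child with positive discount reveals them only up to a common shift, which is lost in the normalization.

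- When $\sigma_0=0$, the sequence $\log\pi_{0h}$ is essentially a random walk of length $H$. Its slowest mode has variance of order $H^2$.
- When $\sigma_0>0$, the variances of the steps $\log(1-V_h)$ are of order $h^{-2}$. Hardy's inequality then shows that the only large mode is the common shift. A Dirichlet child pins this shift down to within $H^{-1/2}$, whereas other children leave it free.
- The log-weights of an intermediate Dirichlet node have no exponential moments, so steps of order one cannot explore them at a geometric rate.

**Example 1.** Lijoi et al. (2020) compare four two-level models. The relaxation time is of order $H^2$ for the HDP and of order $H$ for Dirichlet groups under a PY root with $\sigma_0>0$. It is bounded for stable or inverse Gaussian groups under such a root.

Their bound on the truncation error decays geometrically when $\sigma_0=0$ and like $H^{-(1-\sigma_0)/\sigma_0}$ otherwise. Choose the least $H$ that brings it below $\varepsilon$. The three relaxation times are then of order

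$$
\log^2(1/\varepsilon),\qquad \varepsilon^{-\sigma_0/(1-\sigma_0)},\qquad 1 .
$$

**Remark 1.** The symmetric approximation $\boldsymbol\pi_0\sim\mathrm{Dirichlet}(c_0/H,\dots,c_0/H)$ does not avoid the slowdown. With this root, the blocked sampler still has $\tau_H\ge H^2/C$. None of our lower bounds concerns samplers that integrate out the group weights when they update the root.

**Remark 2.** The slowdown is not confined to functions of the smallest weights. Take a two-level model with Dirichlet leaves, let $G^*=\max_{l,i}G_{li}$, and fix $j\ge2$. The function $(V_j-\mathbb EV_j)\mathbf 1\{G^*<j\}$, with the expectation taken under the prior, is bounded and does not depend on $H$. For large $H$, its ergodic average has asymptotic variance at least $H/C$.

Both remarks are proved in Appendix A.5.

### 3.1 Lower bounds with data-free constants

In practice $H$ is chosen well above the largest occupied label $G^*$. The next result bounds the price of such a choice for any kernel and any data set.

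**Theorem 2.** *Consider a two-level model with $H<\infty$, Dirichlet leaves with common parameter $c$, and no empty group. Let $m\le H/4$ be a positive integer with $\Pi(G^*\le m)\ge1/2$. Suppose that a sweep consists of the exact update of $(\boldsymbol\pi_1,\dots,\boldsymbol\pi_d)$ and of any $\Pi$-invariant moves that change these vectors at most by permuting labels. Then*

$$
\tau_H\ge\begin{cases}d\,\{C^{-1}H^2-C\log(n+1)\}, & \sigma_0=0,\\[2pt] d\,\{C^{-1}H/m-C\log(n+1)\}, & \sigma_0>0,\end{cases}
$$

*where $C$ depends only on $(c,c_0,\sigma_0)$.*

In particular, label-switching moves do not remove the slowdown.

## 4 A sampler without Metropolis steps

Consider a two-level model with $H<\infty$ and $\sigma_0>0$, whose leaves share the parameters $\sigma\in(0,1)$ and $\lambda\ge0$. Put $r=1/(1-\sigma)$, $\gamma=\sigma r$ and

$$
\mathcal A(u)=\left\{\frac{\sin(\sigma u)^{\sigma}\sin((1-\sigma)u)^{1-\sigma}}{\sin u}\right\}^{r},\qquad 0<u<\pi .
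$$

Kanter (1975) showed that, for $U$ uniform on $(0,\pi)$ and an independent standard exponential $\mathcal E$,

$$
S=\{\mathcal A(U)/\mathcal E\}^{1/\gamma}\quad\text{satisfies}\quad \mathbb E\,e^{-zS}=e^{-z^\sigma}. \tag{2}
$$

We combine (2) with a gamma augmentation of the stick-breaking density and with a free scale parameter, in the manner of Liu and Wu (1999). Let $\alpha_h=1-\sigma_0$ for $h<H$, and $\alpha_H=b_{H-1}$.

**Algorithm 1.**

**Step [1].** Draw $G$ from its full conditional.

**Step [2].** For each $l$, draw the unnormalized weights $\boldsymbol\zeta_l$ given $(\boldsymbol\pi_0,G)$, and set $\boldsymbol\pi_l=\boldsymbol\zeta_l/|\boldsymbol\zeta_l|$.

**Step [3a].** Set $y_H=0$ and draw independently:

- $U_{lh}$, for all $l$ and $h$, with density proportional to $\mathcal A(u)\exp\{-\mathcal A(u)\pi_{0h}^r\zeta_{lh}^{-\gamma}\}$;
- $y_1\sim\mathrm{Gamma}(1+c_0,1)$;
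- $y_j$, for $1<j<H$, exponential with rate $\sum_{h\ge j}\pi_{0h}$.

**Step [3b].** Draw $s_1,\dots,s_H$ independently from the log-concave densities proportional to

$$
s^{dr+\alpha_h-1}\exp\Big\{-s\sum_{j\le h}y_j-s^r\sum_{l=1}^d\mathcal A(U_{lh})\zeta_{lh}^{-\gamma}\Big\},\qquad s>0. \tag{3}
$$

With probability $\exp\{-\lambda|\boldsymbol s|^{-1/\sigma}\sum_l|\boldsymbol\zeta_l|\}$, set $\boldsymbol\pi_0=\boldsymbol s/|\boldsymbol s|$. Otherwise repeat Step [3b].

**Step [4].** Draw $\boldsymbol\phi$ from its full conditional.

Step [2] is the usual group update, with the weights recorded before normalization. Its latent variable representation is given by James et al. (2009).

**Theorem 3.** *In the setting of this section, with fixed data satisfying (1), Algorithm 1 preserves $\Pi$ and its relaxation time is bounded in $H$. In stationarity, the expected number of passes through Step [3b] is also bounded in $H$. A single pass suffices when $\lambda=0$.*

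The root update therefore takes $O(H)$ univariate draws on average, all from elementary densities. For $\lambda>0$ our bound on the number of passes contains the factor $e^{d\lambda^\sigma}$, so plain rejection is attractive only when $d\lambda^\sigma$ is moderate.

## A Appendix

Constants $C$ may change from line to line. They never depend on $H$ or on the value of a weight vector. We write $\psi$ for the digamma function. Theorem 1 is proved in A.1–A.4.

### A.1 Reduction to an inequality for the prior

Given a law on $M$ blocks, let $P_i$ be conditional expectation given all blocks but the $i$th. Put

$$
\mathcal D_i(f)=\|f-P_if\|^2,\qquad \mathcal D=\sum_i\mathcal D_i,
$$

and let $\Lambda\le\infty$ be the least constant such that $\operatorname{Var}f\le\Lambda\,\mathcal D(f)$ for all $f\in L^2$. Note that $\mathcal D_i(f)$ is the squared distance from $f$ to the functions that do not involve block $i$. Hence

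$$
\mathcal D_i(k)\le2\mathcal D_i(f)+2\|f-k\|^2. \tag{4}
$$

The first lemma uses known arguments on products of projections; compare Amit (1991) and Gao (2015).

**Lemma 1.** *Let $\tau$ denote the relaxation time.*

*(a) With exact updates, $\tau\le1+2M^2\Lambda$.*

*(b) Suppose a sweep consists of one exact update of each block in a set $I$, and of invariant moves that leave the value of $f$ unchanged. Then $\tau\ge\operatorname{Var}f/\{4\sum_{i\in I}\mathcal D_i(f)\}$.*

*(c) One has $\tau\ge(\Lambda-1)/(8M)$, even if one update is replaced by an invariant kernel that changes only that block.*

*Proof.* Let $f$ be centred. Let $f_0=f,f_1,f_2,\dots$ be the functions obtained by applying the operators of the individual steps one at a time.

(a) Number the blocks so that $f_i=P_if_{i-1}$. By Pythagoras' theorem,

$$
\Delta:=\|f\|^2-\|Pf\|^2=\sum_{i\le M}\|f_i-f_{i-1}\|^2 .
$$

Also $\mathcal D_i(f)\le\|f-f_i\|^2\le M\Delta$. Thus $\|Pf\|^2\le\{1-(M^2\Lambda)^{-1}\}\|f\|^2$.

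(b) If step $k$ is an exact update of block $i$, then $\langle f,f_{k-1}-f_k\rangle=\langle f-P_if,f_{k-1}-f_k\rangle$. For any other step $\langle f,f_{k-1}-f_k\rangle=0$, because the adjoint of its operator fixes $f$. All steps are contractions, so the sum of $\|f_{k-1}-f_k\|^2$ over the exact steps is at most $\|f\|^2$. By Cauchy–Schwarz,

$$
\|f\|^2-\langle f,P^tf\rangle\le\Big\{t\sum_{i\in I}\mathcal D_i(f)\Big\}^{1/2}\|f\| .
$$

At $t=\tau$ the left side is at least $\|f\|^2/2$.

(c) Let $i$ be the modified block and apply (b) to $P_if$. Its variance is $\operatorname{Var}f-\mathcal D_i(f)$, and $\mathcal D(P_if)\le2M\mathcal D(f)$ by (4). Now optimize over $f$. ∎

Let $\Lambda^*_H$ be the constant $\Lambda$ for $\Pi$. Let $\Lambda_H$ be the constant for the prior law of $\boldsymbol\pi$ alone, with blocks $\boldsymbol\pi_v$. Functions of $\boldsymbol\pi_0$ show that $\Lambda_H\ge1$.

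**Lemma 2.** *$C^{-1}\Lambda_H\le\Lambda_H^*\le C\Lambda_H$ for $2\le H\le\infty$.*

*Proof.* For an allocation $g$, put $L_g=\prod_{l,i}K(Y_{li};\phi_{g_{li}})$. Let $\mathbb E_0$ denote expectation over iid atoms from $P_0$. The numbers $m_g=\mathbb E_0L_g$ and $\mathbb E_0\sqrt{L_gL_{g'}}$ depend only on the pattern of ties among at most $2n$ labels. By (1), they all lie in $[C^{-1},C]$.

The posterior of $(\boldsymbol\pi,G)$ has density proportional to $m_G$ with respect to its prior. Variances and expected conditional variances are infima of mean squared errors. For functions of $(\boldsymbol\pi,G)$ they are therefore comparable under the two laws. Testing with functions of $\boldsymbol\pi$ gives $\Lambda_H\le C\Lambda_H^*$.

For the converse we use the following fact. Let $G$ and $G'$ be conditionally iid given $X$, and suppose that

$$
\Pr(G=g,G'=g')\ge\epsilon\Pr(G=g)\Pr(G=g')\quad\text{for all }g,g'. \tag{5}
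$$

Then $\mathbb E\operatorname{Var}\{k(G)\mid X\}=\frac12\mathbb E\{k(G)-k(G')\}^2\ge\epsilon\operatorname{Var}k(G)$. Maximal correlation is symmetric (Liu et al., 1994), so also $\mathbb E\operatorname{Var}\{k(X)\mid G\}\ge\epsilon\operatorname{Var}k(X)$.

First work under $\Pi$ given $\boldsymbol\pi$, with $X=\boldsymbol\phi$. Put $w_g=\prod_{l,i}\pi_{l,g_{li}}$, $Z=\sum_gw_gL_g$ and $\bar m=\mathbb E_0Z$. Then $\Pr(G=g)=w_gm_g/\bar m$. By Cauchy–Schwarz, the left side of (5) equals

$$
\frac{w_gw_{g'}}{\bar m}\,\mathbb E_0\frac{L_gL_{g'}}Z\ \ge\ \frac{w_gw_{g'}}{\bar m^2}\Big(\mathbb E_0\sqrt{L_gL_{g'}}\Big)^2 .
$$

So (5) holds with $\epsilon=1/C$. Apply the fact to $\mathbb E_\Pi(f\mid\boldsymbol\pi,G)$ and use (4). With $\bar f=\mathbb E_\Pi(f\mid\boldsymbol\pi)$, this gives

$$
\|f-\bar f\|_\Pi^2\le C\,\mathcal D^\Pi(f). \tag{6}
$$

Next work under the prior given $\boldsymbol\pi_{-v}$, with $X=\boldsymbol\pi_v$. If $v$ is not a leaf, (5) is trivial. If $v$ is a leaf, then $\boldsymbol\pi_v$ arises by attaching iid labels, drawn from the parent's weights, to the infinitely many normalized jumps of a subordinator.

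Draw $2n^{(v)}$ of these jumps with replacement, with probabilities given by their sizes. The resulting partition has a law that depends neither on $H$ nor on the parent, and it gives positive probability to every partition. In particular, the probability of a disjoint union of two partitions of the two halves of the sample is at least $1/C$ times the product of their probabilities. Attaching the labels yields (5). The allocations at the other leaves are independent and cause no loss.

Consequently, with the middle expectations taken under the prior,

$$
\operatorname{Var}_\Pi\bar f\le C\Lambda_H\sum_v\mathbb E\operatorname{Var}(\bar f\mid\boldsymbol\pi_{-v})\le C\Lambda_H\sum_v\mathbb E\operatorname{Var}(\bar f\mid\boldsymbol\pi_{-v},G)\le C\Lambda_H\mathcal D^\Pi(\bar f).
$$

The last step uses that $\boldsymbol\phi$ and $\boldsymbol\pi$ are independent given $G$ under $\Pi$. Now (4) and (6) finish the proof. ∎

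It remains to show that $\Lambda_H$ has order $r_H$. In A.2–A.4 we work under the prior, and $H<\infty$ until the last paragraph of A.4.

### A.2 Estimates for a single node

A *direction* at a probability vector $\boldsymbol p$ is a vector $\xi\in\mathbb R^H$ with $\sum_hp_h\xi_h=0$. Let $D_\xi$ be the derivative at $\epsilon=0$ along the path $p_h(1+\epsilon\xi_h)$. We use the two norms

$$
N_0(\xi)=\min_{a\in\mathbb R}\|\xi-a\mathbf 1\|_2,\qquad N_1(\xi)=\sqrt H\,\|\xi\|_\infty .
$$

Since $\sum_hp_h\xi_h^2\le\sum_hp_h(\xi_h-a)^2$ for every $a$,

$$
\sum_hp_h\xi_h^2\le N_0(\xi)^2\le\|\xi\|_2^2\le N_1(\xi)^2. \tag{7}
$$

Take $N=N_0$ if no node is Dirichlet, and $N=N_1$ otherwise. Write $|\nabla u|=\sup\{|D_\xi u|:N(\xi)\le1\}$. Call a function $u$ on the open simplex *regular* if it is $C^1$ and both $u$ and $|\nabla u|$ are bounded.

We need a simple form of the weighted Hardy inequality (Muckenhoupt, 1972). Let $q$ be a density on an interval, with distribution function $F$. Suppose that $F\le wq$ to the left of some $x_0$ and $1-F\le wq$ to its right. Then, for bounded $C^1$ functions $u$,

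$$
\operatorname{Var}_qu\le4\int w^2(u')^2q . \tag{8}
$$

Indeed, we may assume $u(x_0)=0$. Fubini's theorem gives $\int u^2q\le2\int|uu'|wq$, and Cauchy–Schwarz gives (8).

**Tilted stable laws.** Let $\sigma>0$. Let $q$ and $F$ be the density and distribution function of $\log S$, with $S$ as in (2). We use three facts.

- By (2), $q$ is a location mixture of Gumbel densities. It is therefore positive and smooth, with $\int(q')^2/q\le\gamma^2$.
- We have $F(x)=\mathbb E\exp\{-\mathcal A(U)e^{-\gamma x}\}$ and $\inf\mathcal A>0$. Differentiating shows that $F\le Cq$ on $(-\infty,0]$.
- On $[0,\infty)$ we have $C^{-1}e^{-\sigma x}\le q(x)\le Ce^{-\sigma x}$. This is the classical tail behaviour of stable densities (Zolotarev, 1986).

For $0\le\theta\le\lambda$, put $q_\theta(x)=q(x)\exp(\theta^\sigma-\theta e^x)$, with distribution function $F_\theta$. Then $q_\theta\le Cq$, and the facts above give, uniformly in $\theta$,

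$$
F_\theta\le Cq_\theta\ \text{ on }(-\infty,0],\qquad 1-F_\theta\le Cq_\theta\ \text{ on }[0,\infty). \tag{9}
$$

Comparing Laplace transforms shows that the variables of Definition 1 satisfy

$$
\log\zeta_h=\sigma^{-1}\log p_h+X_h,\qquad X_h\overset{\rm ind}{\sim}q_{\theta_h},\qquad\theta_h=\lambda p_h^{1/\sigma}. \tag{10}
$$

**Lemma 3.** *Let $w\ne0$ be a node, and let $Q_{\boldsymbol p}$ be the law of $\boldsymbol\pi_w$ when its parent has weights $\boldsymbol p$. Let $\xi$ be a direction at $\boldsymbol p$.*

*(a) The map $\boldsymbol p\mapsto Q_{\boldsymbol p}$ is $C^1$ in total variation. Moreover $D_\xi Q_{\boldsymbol p}=\mathsf s_wQ_{\boldsymbol p}$, where $\mathsf s_w$ is centred and $\int\mathsf s_w^2\,dQ_{\boldsymbol p}\le CN(\xi)^2$.*

*(b) If $\sigma_w>0$, there is a random direction $\xi'$ at $\boldsymbol\pi_w$ with $\mathbb EN(\xi')^2\le CN(\xi)^2$ such that, for all regular $u$,*

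$$
\int u\,\mathsf s_w\,dQ_{\boldsymbol p}=\mathbb E\,D_{\xi'}u(\boldsymbol\pi_w).
$$

*(c) If $\sigma_w>0$ and $u$ is regular, then $\operatorname{Var}_{Q_{\boldsymbol p}}u\le C\int|\nabla u|^2dQ_{\boldsymbol p}$ when $N=N_0$. The same holds with $CH$ in place of $C$ when $N=N_1$.*

*Proof.* (a) The gamma density is $C^1$ in $L^1$ as a function of its shape. The same is true of $q_\theta(\cdot-\mu)$ as a function of $(\mu,\log\theta)$, and of $q(\cdot-\mu)$ as a function of $\mu$. This property passes to products and to image measures. The function $\mathsf s_w$ is the conditional expectation, given $\boldsymbol\pi_w$, of the score of $\boldsymbol\zeta$.

If $\sigma_w=0$, that score has variance $\sum_h(cp_h)^2\psi'(cp_h)\xi_h^2\le(1+c)\|\xi\|_2^2$, and $N=N_1$.

If $\sigma_w=\sigma>0$, the score is $\sigma^{-1}\sum_h\xi_h(I_h+J_h)$, where

$$
I_h=-(q_{\theta_h}'/q_{\theta_h})(X_h),\qquad J_h=\sigma\theta_h^\sigma-\theta_he^{X_h}.
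$$

These variables are centred, with $\mathbb EI_h^2\le C$ and $\mathbb EJ_h^2=\sigma(1-\sigma)\lambda^\sigma p_h$. A common shift of the $\log\zeta_h$ does not change $\boldsymbol\pi_w$, so $\mathbb E(\sum_hI_h\mid\boldsymbol\pi_w)=0$. Hence, for every $a$,

$$
\mathbb E\,\mathsf s_w^2\le C\sum_h(\xi_h-a)^2+C\sum_hp_h\xi_h^2 .
$$

Minimize over $a$ and use (7).

(b) Represent $X_h$ as $F_{\theta_h}^{-1}$ of a uniform variable. Its derivative with respect to $\log\theta_h$ is $\beta_{\theta_h}(X_h)$, where

$$
q_\theta(x)\beta_\theta(x)=\int_{-\infty}^x(\theta e^y-\sigma\theta^\sigma)q_\theta(y)\,dy=\int_x^\infty(\sigma\theta^\sigma-\theta e^y)q_\theta(y)\,dy ,
$$

and $\beta_0=0$. For $x\le0$, (9) gives $|\beta_\theta(x)|\le C\theta^\sigma$. For $x\ge0$, put $z=\theta e^x$. Then (9) and the tail bounds on $q$ give

$$
|\beta_\theta(x)|\le C\theta^\sigma+Cz^\sigma\int_z^\infty t^{-\sigma}e^{-(t-z)}dt\le C\min(1,z^\sigma).
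$$

Thus $\beta_\theta$ is uniformly bounded, and

$$
\int\beta_\theta^2q_\theta\le C\theta^{2\sigma}+C\int_0^\infty\min(1,\theta^{2\sigma}e^{2\sigma x})e^{-\sigma x}dx\le C\theta^\sigma .
$$

By (10), $D_\xi\log\zeta_h=\chi_h:=\sigma^{-1}\xi_h\{1+\beta_{\theta_h}(X_h)\}$. So $\boldsymbol\pi_w$ moves in the direction $\xi'=\chi-(\sum_h\pi_{wh}\chi_h)\mathbf 1$. The stated identity follows by differentiating $\mathbb Eu(\boldsymbol\pi_w)$ under the expectation, which is allowed because $\beta_\theta$ and $|\nabla u|$ are bounded. Finally, $\|\xi'\|_\infty\le C\|\xi\|_\infty$, and by (7)

$$
\mathbb EN_0(\xi')^2\le CN_0(\xi)^2+C\sum_hp_h\xi_h^2\le CN_0(\xi)^2 .
$$

(c) By (8), (9) and the Efron–Stein inequality, $\operatorname{Var}u\le C\,\mathbb E\sum_h(\partial u/\partial X_h)^2$. Moving $(X_h)$ along a Euclidean unit vector $\eta$ moves $\boldsymbol\pi_w$ in the direction $\eta-(\sum_h\pi_{wh}\eta_h)\mathbf 1$. This direction has $N_0\le1$ and $N_1\le2\sqrt H$. ∎

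We next treat the root. Functional inequalities were tensorized over the sticks by Feng and Wang (2007). The point here is to compare the stick coordinates with the norm $N$.

**Lemma 4.** *Suppose that no intermediate node is Dirichlet. For regular $u$,*

$$
\operatorname{Var}u(\boldsymbol\pi_0)\le Cr_H\,\mathbb E|\nabla u(\boldsymbol\pi_0)|^2 .
$$

*Proof.* For $h<H$, the variable $B_h=-\log(1-V_h)$ has density proportional to $(1-e^{-x})^{-\sigma_0}e^{-b_hx}$. The first factor is nonincreasing, so the upper tail is at most $1/b_h$ times the density. Also, $(1-e^{-x})/x$ is decreasing. So for $x\le1/b_h$ the distribution function is at most $ex/(1-\sigma_0)$ times the density.

Apply (8) with $x_0=1/b_h$, and then the Efron–Stein inequality. With $\omega_h=\min(B_h,1/b_h)$,

$$
\operatorname{Var}u\le C\,\mathbb E\sum_{h<H}\omega_h^2\Big(\frac{\partial u}{\partial B_h}\Big)^2=C\,\mathbb E\sup_{\|\eta\|_2=1}\big(D_{\xi(\eta)}u\big)^2. \tag{11}
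$$

Here $\xi(\eta)$ is the direction obtained by moving each $B_h$ at speed $\omega_h\eta_h$:

$$
\xi_h(\eta)=\kappa_h\eta_h-\sum_{j<h}\omega_j\eta_j,\qquad \kappa_h=\frac{\omega_h}{e^{B_h}-1}\in[0,1],
$$

where the first term is absent for $h=H$. By Cauchy–Schwarz,

$$
N_1(\xi(\eta))^2\le H\Big(1+\sum_{j<H}b_j^{-2}\Big).
$$

This is at most $CH^2$ if $\sigma_0=0$, and at most $CH$ if $\sigma_0>0$.

It remains to treat $N_0$, in which case $\sigma_0>0$. Then $\omega_j\le C/j$. Put $z_h=\sum_{h\le j<H}\omega_j\eta_j$. The dual form of Hardy's inequality (Hardy et al., 1952) states that $\sum_h(\sum_{j\ge h}|\eta_j|/j)^2\le4\|\eta\|_2^2$. Since $\xi_h(\eta)+z_1=\kappa_h\eta_h+z_h$, it gives

$$
\|z\|_2\le C,\qquad \|\xi(\eta)+z_1\mathbf 1\|_2\le C. \tag{12}
$$

Hence $N_0(\xi(\eta))\le C$. ∎

### A.3 Proof of Theorem 1: upper bounds

Assume that no intermediate node is Dirichlet. Write $w\succ v$ if $w$ is a strict descendant of $v$.

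For two levels, the next lemma is essentially the Cramér–Rao inequality. Combining it with a Poincaré inequality parallels the analysis of Gaussian channels by Chen et al. (2022). In deeper trees we transport the perturbation down to the leaves, so that the costs of different levels add rather than multiply.

**Lemma 5.** *Let $v$ not be a leaf, and let $k$ be a bounded function of $(\boldsymbol\pi_w)_{w\succ v}$. Then $u(\boldsymbol p)=\mathbb E(k\mid\boldsymbol\pi_v=\boldsymbol p)$ is regular, and*

$$
|\nabla u(\boldsymbol p)|^2\le C\sum_{w\succ v}\mathcal D_w^{\boldsymbol p}(k),
$$

*where $\mathcal D_w^{\boldsymbol p}$ is computed under the conditional law given $\boldsymbol\pi_v=\boldsymbol p$.*

*Proof.* We use induction from the leaves upwards. All expectations are conditional on $\boldsymbol\pi_v=\boldsymbol p$. The subtrees rooted at the children of $v$ are independent. By Lemma 3(a), $u$ is regular and $D_\xi u=\sum_w\mathbb E(k\,\mathsf s_w)$, where the sum is over the children.

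Fix a child $w$ and put $k_w=P_wk$. This function is bounded and does not involve $\boldsymbol\pi_w$. By Lemma 3(a),

$$
\big[\mathbb E\{(k-k_w)\mathsf s_w\}\big]^2\le CN(\xi)^2\mathcal D_w^{\boldsymbol p}(k).
$$

If $w$ is a leaf, then $\mathbb E(k_w\mathsf s_w)=0$. Otherwise $\sigma_w>0$. Let $Z$ collect the weights in the subtrees of the other children, and put $u_Z(\boldsymbol p')=\mathbb E(k_w\mid Z,\boldsymbol\pi_w=\boldsymbol p')$. The induction hypothesis applies to $u_Z$. Together with Lemma 3(b), it gives

$$
\{\mathbb E(k_w\mathsf s_w)\}^2=\{\mathbb E\,D_{\xi'}u_Z(\boldsymbol\pi_w)\}^2\le CN(\xi)^2\,\mathbb E|\nabla u_Z(\boldsymbol\pi_w)|^2\le CN(\xi)^2\sum_{w'\succ w}\mathcal D_{w'}^{\boldsymbol p}(k_w).
$$

By (4), $\mathcal D_{w'}^{\boldsymbol p}(k_w)\le2\mathcal D_{w'}^{\boldsymbol p}(k)+2\mathcal D_w^{\boldsymbol p}(k)$. Summing over the children completes the induction. ∎

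Let $f$ be a bounded function of $\boldsymbol\pi$. Let $E_v$ be conditional expectation given the nodes outside the subtree rooted at $v$. Let $E_v^+$ condition on $\boldsymbol\pi_v$ as well. Put $T_v=\|f-E_vf\|^2$. Then $T_0=\operatorname{Var}f$, and $T_v=\mathcal D_v(f)$ at a leaf.

At any other node, the Efron–Stein inequality for the subtrees of the children gives

$$
T_v=\|f-E_v^+f\|^2+\|E_v^+f-E_vf\|^2\le\sum_{w\text{ child of }v}T_w+\|E_v^+f-E_vf\|^2 .
$$

Put $k=P_vf$, so that $E_vk=E_vf$ and $k$ does not involve $\boldsymbol\pi_v$. Freeze the nodes outside the subtree. Apply Lemma 4 if $v=0$, or Lemma 3(c) otherwise, and then Lemma 5 and (4):

$$
\|E_v^+f-E_vf\|^2\le2\mathcal D_v(f)+2\|E_v^+k-E_vk\|^2\le2\mathcal D_v(f)+Cr_H\sum_{w\succ v}\mathcal D_w(k)\le Cr_H\mathcal D(f).
$$

Summing over the tree gives $\operatorname{Var}f\le Cr_H\mathcal D(f)$. Bounded functions are dense in $L^2$, so $\Lambda_H\le Cr_H$.

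### A.4 Proof of Theorem 1: lower bounds

The next lemma describes how a child estimates the log-weights of its parent.

**Lemma 6.** *Let $w\ne0$ be a node whose parent has weights $\boldsymbol p$. There are functions $\ell_h$, not depending on $\boldsymbol p$, such that*

$$
\ell_h(\boldsymbol\pi_w)=\log p_h+R+e_h ,
$$

*where $R$ does not depend on $h$, and $R=0$ if $w$ is Dirichlet. For some $\delta_0>0$, uniformly in $\boldsymbol p$ and $H$,*

$$
\mathbb E\exp(\delta_0|e_h|)\le C,\qquad \mathbb E\Big(\sum_{h\in I}e_h\Big)^2\le CH\quad\text{for every }I\subset\{1,\dots,H\}.
$$

*Proof.* Since $\sum_h\sqrt{p_h}\le\sqrt H$, it suffices to prove the exponential bound, that $|\mathbb Ee_h|\le C\sqrt{p_h}$, and that distinct $e_h$ have nonpositive covariance.

Suppose $\sigma_w=\sigma>0$, and let $\mu=\mathbb E\log S$. Take $\ell_h=\sigma(\log\pi_{wh}-\mu)$. By (10), $R=-\sigma\log|\boldsymbol\zeta|$, and the errors $e_h=\sigma(X_h-\mu)$ are independent. The exponential bound follows from $q_\theta\le Cq$ and the tails of $q$. The $\chi^2$ divergence of $q_{\theta_h}$ from $q$ is $\exp\{(2-2^\sigma)\theta_h^\sigma\}-1\le Cp_h$. Cauchy–Schwarz then gives the bound on $\mathbb Ee_h$.

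Suppose $\sigma_w=0$. Put $t=cp_h$ and $Z=t(1-\log\pi_{wh})$, and let $\mathcal E,\mathcal E'$ be standard exponentials. Take

$$
\ell_h=\mathbb E\log\mathcal E-\log\{c(1-\log\pi_{wh})\},\qquad e_h=\mathbb E\log\mathcal E-\log Z .
$$

The products of independent variables $\mathrm{Beta}(t,c-t)\cdot\mathrm{Beta}(c,1)$ and $\mathrm{Beta}(t,1)\cdot\mathrm{Beta}(t+1,c-t)$ have the same law. Taking logarithms,

$$
Z':=Z+t\mathcal E'/c\overset{d}{=}\mathcal E+t(1+W),
$$

with independent summands on each side, $W\ge0$ and $\mathbb EW\le\psi(c+1)-\psi(1)$.

Since $Z\le Z'\le Z(1+\mathcal E'/c)$, both $\mathbb EZ$ and $\mathbb EZ^{-1/2}$ are bounded. This is the exponential bound. The inequality $\log(1+x)\le\sqrt x$ shows that $\mathbb E\log Z'$ is within $C\sqrt t$ of both $\mathbb E\log Z$ and $\mathbb E\log\mathcal E$.

Finally, $e_h$ is increasing in $\pi_{wh}$. For $j\ne h$, the weight $\pi_{wj}$ equals $1-\pi_{wh}$ times an independent factor. So $\mathbb E(e_j\mid\pi_{wh})$ is decreasing, and the covariance is nonpositive. ∎

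We also need a bound for the sticks. We have $\operatorname{Var}\log V_j\le\psi'(1-\sigma_0)$ and

$$
\operatorname{Var}\log(1-V_j)=\psi'(b_j)-\psi'(b_j+1-\sigma_0)\ge\frac{1-\sigma_0}{(1+b_j)^2}.
$$

Hence, for every real $a$,

$$
\operatorname{Var}\{a\log(1-V_j)\pm\log V_j\}\ge\frac{a^2}{C(1+b_j)^2}-C. \tag{13}
$$

Each test function $f$ below depends on a single node. Thus $\mathcal D(f)\le\mathbb E(f-\hat f)^2$ for any function $\hat f$ of a child of that node. Since $\Lambda_H\ge1$, it suffices to consider large $H$ in the last two cases.

**An intermediate Dirichlet node $v$.** Let $Z=|\log(\pi_{v1}/\pi_{v2})|$. A gamma variable with shape $t$ has no moment of order $-\delta$ when $t\le\delta$. The first weight of the parent of $v$ is arbitrarily small with positive probability. Hence $\mathbb Ee^{\delta Z}=\infty$ for every $\delta>0$.

Put $f=\exp\{\delta\min(Z,b)\}$. Define $\hat f$ in the same way, with $Z$ replaced by $|\ell_1-\ell_2|$ computed from a child of $v$. Then $|f-\hat f|\le f\{\exp(\delta|e_1-e_2|)-1\}$. By Lemma 6, $\mathcal D(f)\le C\delta^2\,\mathbb Ef^2$ for small $\delta$, uniformly in $b$.

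If $\Lambda_H$ were finite, a small enough $\delta$ would give $\mathbb Ef^2\le2(\mathbb Ef)^2$. Choose $z$ with $\Pr(Z>z)\le1/8$. Then

$$
\mathbb Ef\le e^{\delta z}+(\mathbb Ef^2/8)^{1/2}\le e^{\delta z}+\mathbb Ef/2 .
$$

Letting $b\to\infty$ contradicts $\mathbb Ee^{\delta Z}=\infty$. So $\Lambda_H=\infty$. This is the principle of Gromov and Milman (1983) that a spectral gap forces exponential tails.

In the remaining two cases no intermediate node is Dirichlet.

**A Dirichlet root.** Let $m=\lfloor(H-1)/2\rfloor$ and

$$
f=\sum_{h\le m}(\log\pi_{0h}-\log\pi_{0,h+m})=\sum_{j\le2m}\{\pm\log V_j-\min(j,2m-j)\log(1-V_j)\}.
$$

Here $b_j=c_0$, so (13) gives $\operatorname{Var}f\ge H^3/C-CH$. Take $\hat f=\sum_{h\le m}(\ell_h-\ell_{h+m})$ from any child of the root. The shift $R$ cancels, and Lemma 6 gives $\mathcal D(f)\le CH$. Thus $\Lambda_H\ge H^2/C$.

**A Dirichlet leaf with parent $v$.** Let $f=\sum_h\log\pi_{vh}$, which is square integrable by (10). With $\hat f=\sum_h\ell_h$, Lemma 6 gives $\mathcal D(f)\le CH$.

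If $v=0$, then $f=\sum_{j<H}\{\log V_j+(H-j)\log(1-V_j)\}$. The term $j=1$ and (13) give $\operatorname{Var}f\ge H^2/C-C$.

If $v\ne0$, condition on its parent. By (10), $f$ equals $\sum_hX_h-H\log|\boldsymbol\zeta|$ up to a constant. The first term has variance at most $CH$. The variable $\log|\boldsymbol\zeta|$ has density $q_\lambda$, whatever the parent. So $\operatorname{Var}f\ge H^2/C-CH$.

In both cases $\Lambda_H\ge H/C$.

**The case $H=\infty$.** Merge the labels $h\ge H$ at every node of the untruncated prior. By additivity in Definition 1, the result is the prior with $H$ labels. Let $f$ be a function of these merged weights. As $H'\ge H$ increases, martingale convergence shows that $\mathcal D_v(f)$, computed with $H'$ labels, decreases to its value in the untruncated model. Such functions are dense in $L^2$, so $\Lambda_\infty=\sup_{H<\infty}\Lambda_H$.

Thus $\Lambda_H$ has order $r_H$ in every case. Since $\tau_H\ge1$, Lemmas 1 and 2 prove Theorem 1. ∎

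### A.5 Proof of Theorem 2 and of the remarks

For Theorem 2, all expectations are under $\Pi$ and constants depend only on $(c,c_0,\sigma_0)$. Consider

$$
f=\frac1d\sum_{l=1}^d\sum_{h=1}^H\log(1+W_{lh}),\qquad W_{lh}=-\log\pi_{lh}.
$$

Its value changes only at the exact update of the group weights. By Lemma 1(b),

$$
\tau_H\ge\frac{\operatorname{Var}f}{4\,\mathbb E\operatorname{Var}(f\mid\boldsymbol\pi_0,G)}. \tag{14}
$$

*The denominator.* Given $(\boldsymbol\pi_0,G)$, the vectors $\boldsymbol\pi_l$ are independent and Dirichlet. Let $n_{lh}$ be the number of observations of group $l$ with label $h$. Then $\pi_{lh}\sim\mathrm{Beta}(t,c+n^{(l)}-t)$, with $t=c\pi_{0h}+n_{lh}$.

If $t>c$, then $\operatorname{Var}\log(1+W_{lh})\le\operatorname{Var}W_{lh}\le\psi'(c)$.

If $t\le c$, the second beta parameter is at least one. Factoring out a $\mathrm{Beta}(t,1)$ variable gives

$$
W_{lh}\overset d=\mathcal E/t+W,\qquad \operatorname{Var}W\le\psi'(1),\qquad \mathbb EW\le C\log(n+1), \tag{15}
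$$

with $\mathcal E$ standard exponential and $W\ge0$ independent of it. The function $\log(1+\mathcal E/t+W)$ is $1$-Lipschitz in each of $\log\mathcal E$ and $W$. Its variance is therefore at most $2\psi'(1)$.

As in Lemma 6, covariances within a group are nonpositive. Hence $\operatorname{Var}(f\mid\boldsymbol\pi_0,G)\le CH/d$.

*The numerator.* Condition on $V_1,\dots,V_m$ and on an allocation $G$ with $G^*\le m$. The probability of this allocation given $\boldsymbol\pi_0$ involves only $\pi_{01},\dots,\pi_{0m}$. So the remaining sticks keep their prior law, and the terms $h\le m$ of $\mathbb E(f\mid\boldsymbol\pi_0,G)$ are constant.

For $h>m$ we have $t=c\pi_{0h}$. By (15) and $\log(1+x)\le\sqrt x$,

$$
\big|\mathbb E\{\log(1+W_{lh})\mid\boldsymbol\pi_0,G\}+\log(c\pi_{0h})-\mathbb E\log\mathcal E\big|\le C\sqrt{\pi_{0h}\log(n+1)} .
$$

Thus, up to a constant and an error bounded by $C\sqrt{H\log(n+1)}$,

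$$
-\mathbb E(f\mid\boldsymbol\pi_0,G)=\sum_{m<j<H}\{\log V_j+(H-j)\log(1-V_j)\}.
$$

Since $\Pi(G^*\le m)\ge1/2$, (13) yields

$$
\operatorname{Var}f\ge\frac1C\sum_{m<j<H}\frac{(H-j)^2}{(1+b_j)^2}-CH\log(n+1).
$$

If $\sigma_0=0$, the sum is at least $H^3/C$. If $\sigma_0>0$, the terms $m<j\le2m$ contribute at least $H^2/(Cm)$. Substituting into (14) proves the theorem. ∎

*Proof of Remark 1.* Lemmas 1, 2 and 6 do not use the law of the root. Under the symmetric Dirichlet prior, $f=\log(\pi_{01}/\pi_{02})$ has variance $2\psi'(c_0/H)\ge2H^2/c_0^2$. By Lemma 6, $\mathcal D(f)\le C$. ∎

*Proof of Remark 2.* Call the function $k$. Given $G^*<j$, the stick $V_j$ has its prior law and is independent of the other sticks. So $k$ is centred under $\Pi$.

By Theorem 1, $u=\sum_{t\ge0}P^tk$ exists in $L^2(\Pi)$. The asymptotic variance is $\varsigma^2=\|u\|^2-\|Pu\|^2$. Telescoping over one sweep, as in Lemma 1(b), gives

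$$
\langle f,k\rangle^2=\langle f,u-Pu\rangle^2\le\mathcal D^\Pi(f)\,\varsigma^2 .
$$

Take $f=\sum_h\log\pi_{0h}$. By A.4 and the comparison in Lemma 2, $\mathcal D^\Pi(f)\le CH$. With the covariance taken under the prior,

$$
\langle f,k\rangle=\Pi(G^*<j)\operatorname{Cov}\{V_j,\ \log V_j+(H-j)\log(1-V_j)\}.
$$

The same comparison gives $\Pi(G^*<j)\ge1/C$. So $|\langle f,k\rangle|\ge H/C$ for large $H$, and $\varsigma^2\ge H/C$. ∎

### A.6 Proof of Theorem 3

*The augmented model.* By (2), $\zeta_{lh}$ given $\pi_{0h}=p$ is the first coordinate of a pair $(\zeta_{lh},U_{lh})$ with density

$$
\frac\gamma\pi\,\mathcal A(u)p^rx^{-\gamma-1}\exp\{-\mathcal A(u)p^rx^{-\gamma}\}\,e^{p\lambda^\sigma-\lambda x},\qquad x>0,\ 0<u<\pi. \tag{16}
$$

Adjoin the variables $y_j$ of Step [3a]. Define

$$
\Xi=\big((U_{lh}),\ (y_1^{1/\sigma}\zeta_{lh}),\ (y_j/y_1)\big).
$$

The group weights are functions of $\Xi$. Steps [2] and [3a] draw $\Xi$ from its full conditional. We show that Step [3b] draws $\boldsymbol\pi_0$ given $\Xi$.

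Let an independent scale $T$ carry the measure $dT/T$. Put

$$
\boldsymbol s=T\boldsymbol\pi_0,\qquad \zeta'_{lh}=T^{1/\sigma}\zeta_{lh},\qquad y'_j=y_j/T .
$$

The triple $(U,\zeta',y')$ is in one-to-one correspondence with $(\Xi,y_1')$. Moreover $y_1'$ carries the measure $dy/y$, whatever the value of $(\boldsymbol\pi_0,\Xi)$. So conditioning $\boldsymbol\pi_0$ on the triple is the same as conditioning it on $\Xi$.

The change of variables from $(T,V_1,\dots,V_{H-1})$ shows that $\boldsymbol s$ has density proportional to

$$
|\boldsymbol s|^{-1-c_0}\prod_{h\le H}s_h^{\alpha_h-1}\prod_{1<j<H}\Big(\sum_{h\ge j}s_h\Big)^{-1}.
$$

The normalizing constants of the densities of the $y'_j$ cancel the first and last factors. By (16), the conditional density of $\boldsymbol s$ is then proportional to the product of the functions (3) and of $\exp\{-\lambda|\boldsymbol s|^{-1/\sigma}\sum_l|\boldsymbol\zeta'_l|\}$, all evaluated at the primed variables. Step [3b] samples this density by rejection.

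Algorithm 1 is therefore an exact Gibbs sampler with blocks $G,\Xi,\boldsymbol\pi_0,\boldsymbol\phi$. In particular it preserves $\Pi$.

*Relaxation time.* Work first under the prior. Let $k(\Xi)$ be bounded, and put $u(\boldsymbol\pi_0)=\mathbb E(k\mid\boldsymbol\pi_0)$. The law of $(U,\zeta',y')$ given $\boldsymbol s$ is an exponential family, and the induced law of $\Xi$ depends only on $\boldsymbol s/|\boldsymbol s|$.

Use the notation of Lemma 4, with $\|\eta\|_2=1$. Starting from $\boldsymbol s=\boldsymbol\pi_0$, move $\log\boldsymbol s$ along $\chi=\xi(\eta)+z_1\mathbf 1$. Then $\boldsymbol\pi_0$ moves in the direction $\xi(\eta)$, and $\log\sum_{h\ge j}s_h$ moves at speed $z_j$. Up to an additive constant, the score is

$$
\sum_{l,h}\Big\{-r\chi_h\,\mathcal A(U_{lh})\pi_{0h}^r\zeta_{lh}^{-\gamma}+\frac{z_1}\sigma\lambda\zeta_{lh}\Big\}-\sum_{j<H}z_j\,y_j\sum_{h\ge j}\pi_{0h}.
$$

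Its summands are independent, and we bound them as follows.

- The variable $\mathcal A(U_{lh})\pi_{0h}^r\zeta_{lh}^{-\gamma}$ is standard exponential when $\lambda=0$. In general its second moment is at most $2e^{\lambda^\sigma}$.
- We have $\operatorname{Var}(\lambda\zeta_{lh})=\sigma(1-\sigma)\lambda^\sigma\pi_{0h}$.
- Each $y_j\sum_{h\ge j}\pi_{0h}$ has variance $1$ or $1+c_0$.

By (12), the variance of the score is bounded. Cauchy–Schwarz gives $(D_{\xi(\eta)}u)^2\le C\operatorname{Var}(k\mid\boldsymbol\pi_0)$, and (11) then gives

$$
\operatorname{Var}k=\operatorname{Var}u+\mathbb E\operatorname{Var}(k\mid\boldsymbol\pi_0)\le C\,\mathbb E\operatorname{Var}(k\mid\boldsymbol\pi_0).
$$

Apply this to $k=\mathbb E(f\mid\Xi)$ and use (4). It follows that the constant $\Lambda$ of the two blocks $(\boldsymbol\pi_0,\Xi)$ is bounded in $H$.

The proof of Lemma 2 applies to these blocks. Indeed, (5) is trivial for $\boldsymbol\pi_0$ given $\Xi$. For $\Xi$ given $\boldsymbol\pi_0$, it follows by multiplying the bounds for the $d$ leaves. Lemma 1(a) now bounds the relaxation time.

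*Number of passes.* Let $\mathbb P_\lambda$ be the augmented prior, and let $\mathbb P_0$ be its version with $\lambda=0$. By (16),

$$
\frac{d\mathbb P_\lambda}{d\mathbb P_0}=e^{d\lambda^\sigma}\exp\Big(-\lambda\sum_l|\boldsymbol\zeta_l|\Big).
$$

The proposal in Step [3b] is the conditional law under $\mathbb P_0$. So the acceptance probability given $\Xi$ is

$$
a(\Xi)=\mathbb E_{\mathbb P_0}\Big\{\exp\Big(-\lambda\sum_l|\boldsymbol\zeta_l|\Big)\ \Big|\ \Xi\Big\},
$$

and $\mathbb E_{\mathbb P_\lambda}\{1/a(\Xi)\}=e^{d\lambda^\sigma}$. The posterior law of $\Xi$ has density at most $C$ with respect to its prior. The expected number of passes in stationarity is therefore at most $Ce^{d\lambda^\sigma}$. ∎
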